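# Nonconvex Quadratic Optimization with Few Nonconvex Constraints over an Arbitrary Norm Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a fixed number $p$ of arbitrary quadratic inequalities together with a constraint $\|x\|\le1$ in an arbitrary norm. Suppose that a single quadratic form, namely any nonnegative combination of the given ones, can be minimized within a factor $\alpha$ over sections of the unit ball of bounded codimension. We show that, if the system is solvable, one can find a point that satisfies all $p$ inequalities up to $\epsilon$ and has norm at most $(1+\delta)(1+2\sqrt{p\alpha})$. For fixed $p$ and $\delta$, the reduction is deterministic and polynomial in the input length and $\log(1/\epsilon)$. The factor $\sqrt p$ can be replaced by the type-2 constant of the norm, and the order $\sqrt{p\alpha}$ is optimal in this oracle model. Semidefinite bounds for one quadratic form thus carry over to systems whose own semidefinite relaxation gives no finite bound. In particular, for fixed $p$ we obtain randomized algorithms with dimension-free factors for bilinear constraints under any number of convex diagonal constraints, for bilinear constraints over two spectral-norm balls, and for arbitrary quadratic constraints over $\ell_q$ and Schatten balls with fixed even $q$.

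**Key words.** Nonconvex quadratic constraints, approximation algorithm, Grothendieck inequality, cutting planes, semidefinite programming.

## 1 Introduction

We study the system

$$f^k(x)\le0,\quad k=1,\dots,p,\qquad\qquad \|x\|\le1, \tag{1}$$

where $f^k(x)=x^TA^kx+(b^k)^Tx+c^k$, the $A^k$ are arbitrary symmetric matrices, and $\|\cdot\|$ is an arbitrary norm on $\mathbb R^n$. The norm can represent any number of convex constraints, whereas $p$ is fixed. An equation counts as two inequalities, and a quadratic objective can be handled by bisection. Even for $p=1$ and the $\ell_\infty$ norm, (1) is NP-hard. We ask how far the ball must be enlarged before the quadratic inequalities can be solved efficiently. If $p$ is part of the input, no enlargement helps, since $x_i^2=1$, $\sum_id_ix_i=0$ encodes Partition.

Much is known about minimizing one quadratic form over a ball, mostly through semidefinite programming (SDP). Nemirovski, Roos, and Terlaky [17] obtained the ratio $O(\ln(m+1))$ for an intersection of $m$ concentric ellipsoids. The results of Nesterov and Ye [20, 26] for diagonal constraints give a constant ratio for bilinear forms, as do the algorithmic Grothendieck inequalities [1, 16]. Matrix norms are treated in [21] and general norms in [7].

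Less is known when nonconvex constraints are added. Tseng [22] proved a bound for ellipsoids with different centers, later sharpened in [25], and went on to combine diagonal constraints with general ones. His random point $\tilde x$ satisfies the diagonal constraints, while each general constraint holds in the weaker form

$$\mathrm E[f^k(\tilde x)]\le\Big(1-\frac2\pi\Big)\rho^k_{\rm SDP},$$

where $\rho^k_{\rm SDP}$ is an SDP estimate of its largest violation. He restores feasibility when the general constraints are ellipsoids with the origin in their interior. For homogeneous problems over ellipsoids, Ben-Tal, Nemirovski, and Roos [6] and He, Luo, Nie, and Zhang [14] showed that a logarithmic ratio survives one indefinite constraint. It is also shown in [14] that the SDP relaxation has no data-independent ratio once several constraints are indefinite. The same difficulty arises for bilinear constraints on a box: the system

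$$y_1z_1\ge1,\qquad y_2z_2\ge1,\qquad y_1z_2=0$$

has no solution of any norm, although its SDP relaxation is feasible over the unit box.

A different line of work, due to Barvinok [4], Grigoriev and Pasechnik [11], and Bienstock [8], solves systems in polynomial time when the *total* number of quadratic constraints is fixed. It applies to (1) after the ball is replaced by an enclosing ellipsoid, which for the box costs a factor $\sqrt n$.

We will show that, in every norm, a fixed number of quadratic constraints reduces to one quadratic form. Let $r:=\dim\operatorname{span}\{A^1,\dots,A^p\}$, and assume $r\ge1$. Let $T_r$ be the least number such that any $r$ vectors admit signs with

$$\|\pm w_1\pm\dots\pm w_r\|^2\le T_r^2\big(\|w_1\|^2+\dots+\|w_r\|^2\big).$$

Then $1\le T_r\le\sqrt p$, and $T_r$ is at most the type-2 constant of the norm. Suppose that the norm can be evaluated, and that nonnegative combinations of $A^1,\dots,A^p$ can be minimized within a factor $\alpha$ over sections of the ball of bounded codimension (Assumptions 1 and 2). Fix $p$ and $\delta>0$. Whenever (1) is solvable, we find a point $x$ with

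$$f^k(x)\le\epsilon,\quad k=1,\dots,p,\qquad\qquad\|x\|\le(1+\delta)\big(1+2T_r\sqrt\alpha\big), \tag{2}$$

in time polynomial in the input length and $\log(1/\epsilon)$ (Theorem 1). No interior point or constraint qualification is needed, and no condition number appears. In this oracle model, a factor below $\sqrt{p\alpha}$ requires exponentially many queries as $\epsilon\to0$ (Theorem 2). Section 5 gives consequences for optimization and for specific norms. For example, under any number of convex diagonal constraints, $p$ bilinear constraints with arbitrary linear terms can be met to any accuracy after an enlargement that depends only on $p$.

Lagrangian methods, in the manner of [10], turn an approximation algorithm into a *distribution* that satisfies the constraints in expectation. The task is to get one point, and we do this in three steps.

- Section 2 either corrects a trial point to a solution, or finds a violated Lagrangian inequality that is nearly convex on a subspace of bounded codimension.
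- Section 3 reduces (1) to polynomially many well-scaled problems.
- Section 4 solves each of these by a cutting-plane method that needs only logarithmically many guessed bits.

Several ingredients are borrowed. Adding vectors that are orthogonal for all the forms is the device behind the convexity of joint essential numerical ranges; see [15]. Keeping only boundedly many cuts goes back to Vaidya [23]. Subdividing a few nonconvex directions was used by Vavasis [24], and our determinant exchanges are those of barycentric spanners [2].

Throughout, $|\cdot|$ is the Euclidean norm or the induced matrix norm, $|\cdot|_1$ is the $\ell_1$ norm, and $e^k$ is the $k$th coordinate vector. We write $f:=(f^1,\dots,f^p)$ and $Q(h):=(h^TA^kh)_{k=1}^p$. For $a\in\mathbb R^p$, we put $f_a:=\sum_ka_kf^k$ and $A_a:=\sum_ka_kA^k$. All input data are rational, $\epsilon\in(0,1)$, and $L\ge n$ is their total encoding length. The symbol "poly" denotes a computable bound that is polynomial in $L$ for fixed $p$ and $\delta$.

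## 2 Generating a Solution or a Cut

We make the following two assumptions. In both, the answers have encoding length polynomial in $L$ and in the length of the query.

**Assumption 1** *The input contains $R$ with $|x|/R\le\|x\|\le R|x|$ for all $x$. Given rational $x$ and $\eta\in(0,1)$, an oracle returns $d$ such that $d^Tx\ge(1-\eta)\|x\|$ and $d^Tz\le\|z\|$ for all $z$.*

Such an oracle can be built from approximate values of the norm [12, Chapter 4]. By the ellipsoidal rounding in [12, Section 4.6], we may change variables in polynomial time so that

$$\|x\|\le|x|\le\nu\|x\|\quad\forall x,\qquad \nu\le\text{poly}. \tag{3}$$

**Assumption 2** *The input contains $\alpha\ge1$. Given a rational $a\ge0$ and a rational subspace $W$, an oracle returns one of the following:*

*(i) a nonzero $w\in W$ with $w^TA_aw\le-\|w\|^2$;*

*(ii) a subspace $W'$ with $\operatorname{codim}W'\le2\operatorname{codim}W$ and $w^TA_aw\ge-\alpha\|w\|^2$ for all $w\in W'$.*

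An $\alpha$-approximation algorithm for $\min\{w^TA_aw:w\in W,\ \|w\|\le1\}$ gives such an oracle with $W'=W$. The freedom to change the subspace is used only for bilinear forms in Section 5. We query only subspaces whose codimension is bounded in terms of $p$.

Fix a rational $\tau\in(0,1/10]$, to be chosen small in terms of $\delta$, and let

$$\rho:=1+4\tau,\qquad\beta_0:=4\rho^2\le8,\qquad\beta:=\beta_0+3\tau\le9.$$

We need two facts about volumes, due to Grünbaum [13] and to Bárány, Katchalski, and Pach [3], respectively.

**Lemma 1** *Let $P\subset\mathbb R^p$ be a polytope of positive volume, given as an intersection of halfspaces. Any halfspace whose boundary passes through the centroid of $P$ contains at most $1-1/e$ of its volume. Moreover, some $2p$ or fewer of the given halfspaces have an intersection of volume at most $C_p\operatorname{vol}P$, where $C_p$ depends only on $p$.*

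**Lemma 2** *Let $M:=\lceil20\alpha/\epsilon\rceil$. There are an integer $N$, depending only on $p$, and a polynomial-time procedure that, given a rational $u$ with $\|u\|\le2$, returns one of the following:*

*(a) a point $x$ with $f^k(x)\le\epsilon$ for all $k$ and $\|x\|\le\|u\|+(1+\tau)^2T_r\sqrt{\alpha\beta}$;*

*(b) a vector $a\in[0,M]^p$ and a subspace $W$ of codimension at most $N$ such that*

$$f_a(u)\ge\beta,\qquad w^TA_aw\ge-\|w\|^2\quad\forall w\in W. \tag{4}$$

**Proof.** Let $v:=f(u)$. Choose $\eta\in[2^{-\rm poly},1]$ so that $|a^Tv|\le1$ and $|a^TQ(w)|\le1$ whenever $a\in[0,\eta]^p$ and $\|w\|\le2$. We keep a list of vectors $w_j$ with $\|w_j\|\le1+\tau$, initially empty, and define

$$\begin{aligned}
P_0&:=\{a\in[0,M]^p:a^TQ(w_j)\ge-1\ \ \forall j\},\\
P&:=\{a\in P_0:a^Tv\ge\alpha\beta\},\\
W_0&:=\{w:\nabla f^k(u)^Tw=0,\ \ w_j^TA^kw=0\ \ \forall j,k\}.
\end{aligned}$$

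Repeat the following step while $\operatorname{vol}P\ge(\tau\eta/4)^p$. Round the centroid of $P$ to a point $a$ on a grid of mesh $2^{-\rm poly}$. For a fine enough mesh, $a\in P$, and by Lemma 1 any halfspace that excludes $a$ contains at most $2/3$ of the volume of $P$. Query the oracle at $(a,W_0)$.

In case (ii), the pair $(a/\alpha,W')$ satisfies (4), and we return it. In case (i), rescale $w$ so that $1+\tau/3\le\|w\|\le1+2\tau/3$, round it to a grid of mesh $2^{-\rm poly}$, and append it to the list. For a fine enough mesh, the rounded vector has norm at most $1+\tau$ and satisfies $a^TQ(w)<-1$. Hence the volume of $P$ is multiplied by at most $2/3$.

Choose an integer $k_0\ge1$ with $(2/3)^{k_0}C_p\le1/2$. Whenever a step is about to begin with $2p+k_0$ vectors in the list, first prune the list to at most $2p$ vectors so that $\operatorname{vol}P$ grows by at most the factor $C_p$. This is possible by Lemma 1, and we can try all sublists. The volume at least halves from one pruning to the next, so the loop ends after polynomially many steps. Every returned subspace has codimension at most $N:=2p(2p+k_0+1)$. Volumes and centroids are computable in polynomial time because $p$ is fixed, and the fixed grids keep all encoding lengths polynomial.

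Suppose the loop ends without returning a pair. Then $a^Tv<(1+\tau)\alpha\beta$ on $P_0$. Indeed, if $a\in P_0$ violated this, then $P$ would contain $(1-\tau/4)a+(\tau/4)[0,\eta]^p$, whose volume is too large. Linear programming duality now gives $\theta_j\ge0$ and $z\in\mathbb R^p_+$ with

$$v+\sum_j\theta_jQ(w_j)\le z,\qquad\sum_j\theta_j+M|z|_1\le(1+\tau)\alpha\beta.$$

In particular, $z_k\le\epsilon/2$. The vectors $Q(w_j)$ lie in a space of dimension $r$. Passing to a basic solution, we may therefore assume that at most $r$ of the $\theta_j$ are nonzero.

Let $x:=u+\sum_j\pm\sqrt{\theta_j}\,w_j$. Before rounding, each $w_j$ was orthogonal to every $\nabla f^k(u)$, and to $A^kw_i$ for every earlier member $w_i$ of the final list. Thus, for all signs, $f(x)$ equals $v+\sum_j\theta_jQ(w_j)$ up to an error that a fine mesh makes smaller than $\epsilon/4$. For some choice of signs,

$$\|x-u\|\le T_r(1+\tau)^{3/2}\sqrt{\alpha\beta}.$$

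We compare all choices by approximate evaluation of the norm and replace the square roots by close rational numbers. This gives (a). ∎

In case (b), $f_a$ is nearly convex along $W$. By (3), $a$ belongs to the compact set

$$\mathcal D:=\{a\in[0,M]^p:A_a+I\text{ has at most }N\text{ negative eigenvalues}\}.$$

This set does not involve the norm, which allows us to treat it algebraically.

## 3 Reduction to Well-Scaled Problems

A function $f_a$ with $a\in\mathcal D$ can vary over the ball by an exponentially large amount. In this section we find polynomially many affine changes of variables. For one of them, the variation of every such $f_a$ is only polynomially larger than its slack on a small ball that is mapped close to a solution.

We use the following standard facts about self-concordant barriers; see [19, Chapter 2] and [18, Chapter 4].

**Lemma 3** *Let $\mathcal Y\subset\mathbb R^p$ be compact and convex with nonempty interior. There are $\vartheta=O(p)$ and a smooth function $\Phi$ on its interior, with $\nabla^2\Phi\succ0$ and $\Phi\to\infty$ at the boundary, such that the following hold for interior points $y,z$. Here $|h|_y:=(h^T\nabla^2\Phi(y)h)^{1/2}$.*

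*(a) If $|h|_y\le1$, then $y+h\in\mathcal Y$.*

*(b) $\nabla\Phi(y)^T(y'-y)\le\vartheta$ for all $y'\in\mathcal Y$.*

*(c) $(\nabla\Phi(z)-\nabla\Phi(y))^T(z-y)\ge|z-y|_y^2/(1+|z-y|_y)$.*

*(d) If $z+s(z-y)\in\mathcal Y$ with $s>0$, then $\Phi(z)\le\Phi(y)+\vartheta\ln(1+1/s)$.*

Apply (b) at the midpoint of $y$ and $z$, and apply (c) to $y$ and that midpoint. Since $t^2/(1+t)\ge t-1$, we obtain

$$|z-y|_y\le2\vartheta+2-\nabla\Phi(y)^T(z-y)\qquad\forall z\in\mathcal Y. \tag{5}$$

We also use the following consequence of [5, Chapters 13 and 14].

**Lemma 4** *For a fixed number of real variables, the following can be done in time polynomial in the number, degrees, and coefficient lengths of the given polynomials and in the formula length: eliminating the quantifiers from a formula, and finding a point in each realizable sign pattern of the polynomials. These points are algebraic, of polynomial degree and encoding length.*

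A *chart* is a pair $(\phi,\Gamma)$, where $\phi:\mathbb R^n\to\mathbb R^n$ is affine, not necessarily injective, and $\Gamma\in\mathbb R^{p\times p}$ is invertible.

**Lemma 5** *In polynomial time one can compute an integer $\Lambda\le\mathrm{poly}$ and a list of rational charts with the following property. If (1) is solvable, then for some chart in the list there is a Euclidean ball $X\subset\{w:|w|\le\Lambda\}$ of radius $1/\Lambda$ such that*

$$\|\phi(w)\|\le1+3\tau\qquad\forall w\in X, \tag{6}$$

$$f_a(\phi(w))+|\Gamma^{-T}a|\le2\tau\qquad\forall w\in X,\ \forall a\in\mathcal D, \tag{7}$$

$$|\Gamma f(\phi(w))-\Gamma f(\phi(w'))|\le\Lambda^3\qquad\text{whenever }|w|,|w'|\le\Lambda. \tag{8}$$

**Proof.** Let $x^*$ solve (1). Steps 1 and 2 construct a chart from $x^*$, and Step 3 finds a substitute without knowing $x^*$.

*Step 1: scaling the values.* Choose $R_0\le2^{\rm poly}$ with $R_0\ge|A^k|$ and $R_0\ge1+|f^k(x)|$ for all $k$ and all $|x|\le\nu$. Let

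$$\mathcal D_1:=\mathcal D\cup\{-\tau e^k/R_0:k=1,\dots,p\},\qquad\mathcal Y:=\{y:a^Ty\le\tau\ \ \forall a\in\mathcal D_1\}.$$

For each $a\in\mathcal D_1$, the matrix $A_a+I$ has at most $N$ negative eigenvalues. Since $e^k/R_0\in\mathcal D$, we have $\mathcal Y\subset[-R_0,R_0]^p$. Since $f(x^*)\le0$, the set $\mathcal Y$ contains the cube of radius $\tau/(pM)$ about $f(x^*)$. Lemma 3(d) therefore gives

$$\Phi(f(x^*))-\min\Phi\le\tau\kappa\qquad\text{for some }1\le\kappa\le\text{poly}.$$

Extend $\Phi$ by $+\infty$, and let $(u,s)$ minimize

$$\Phi(sf(u))+\kappa\big(|u-x^*|+|s-1|\big).$$

Comparison with $(x^*,1)$ shows that $|u-x^*|+|s-1|\le\tau$. Put $\bar y:=f(u)$, $y:=s\bar y$, $\lambda:=\nabla\Phi(y)$, and $\Gamma_0:=\nabla^2\Phi(y)^{1/2}$. Optimality in $u$ and in $s$ gives

$$|\nabla f_\lambda(u)|\le2\kappa,\qquad|\lambda^Ty|\le2\kappa. \tag{9}$$

By Lemma 3(a), $a^Ty+|\Gamma_0^{-T}a|\le\tau$ for $a\in\mathcal D$. Dividing by $s\in[1/2,2]$ yields

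$$a^T\bar y+\tfrac12|\Gamma_0^{-T}a|\le2\tau\qquad\forall a\in\mathcal D. \tag{10}$$

Let $\mu_1^T,\dots,\mu_p^T$ be the rows of $\Gamma_0$. Taking $z=0$ in (5) gives $|\mu_i^Ty|\le2\vartheta+2+2\kappa$. Using (5) again,

$$(\lambda\pm\mu_i)^Tz\le(\lambda\pm\mu_i)^Ty+2\vartheta+2\le4(\vartheta+1+\kappa)\qquad\forall z\in\mathcal Y.$$

By the bipolar theorem, $\lambda\pm\mu_i\in C\operatorname{conv}\mathcal D_1$, where $C:=4(\vartheta+1+\kappa)/\tau\le\text{poly}$. Carathéodory's theorem then shows that $A_{\lambda\pm\mu_i}+CI$ has at most $(p+1)N$ negative eigenvalues.

*Step 2: scaling the variables.* Choose $\sigma\in[C,C+1]$ so that all leading principal minors of the $2p$ matrices $A_{\lambda\pm\mu_i}+\sigma I$ are nonzero. Factor each matrix as $EDE^T$, with $E$ unit lower triangular and $D$ diagonal. Let the rows of $F$ be the transposed columns of these matrices $E$ that correspond to negative entries of $D$. There are at most $2p(p+1)N$ rows, and all $2p$ forms are nonnegative on $\ker F$. Hence $G:=A_\lambda+(\sigma+1)I$ satisfies

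$$|h|_G^2:=h^TGh\ge|h|^2+|h^TA_{\mu_i}h|\qquad\forall h\in\ker F,\ \forall i. \tag{11}$$

Let $g(x):=f_\lambda(x)+(\sigma+1)|x|^2$ and $\pi:=Fu$, and let $\bar x$ minimize $g$ subject to $Fx=\pi$. Then $2|u-\bar x|_G^2=\nabla g(u)^T(u-\bar x)$. By (9), (11), and $|u|\le\nu+1$,

$$|u-\bar x|_G\le|\nabla g(u)|/2\le\text{poly}.$$

Next let $\pi'_k:=\nabla f^k(\bar x)^Tu$, and let $\hat x$ minimize $g$ on

$$\mathcal L:=\{x:Fx=\pi,\ \ \nabla f^k(\bar x)^Tx=\pi'_k\ \ \forall k\}.$$

The point $\hat x$ is the $G$-orthogonal projection of $\bar x$ on $\mathcal L$, and $u\in\mathcal L$. Hence $|\hat x-\bar x|_G$ and $|u-\hat x|_G$ are at most $|u-\bar x|_G$.

Let the columns of $V$ be a $G$-orthonormal basis of $\mathcal L-\hat x$, padded with zero columns to make $V$ square. Define

$$\phi(w):=\hat x+Vw,\qquad\psi(w):=\Gamma_0\big(f(\phi(w))-\bar y\big).$$

Then $u=\phi(w^*)$ and $\psi(w^*)=0$ for some $w^*$ with $|w^*|\le\text{poly}$. For $x\in\mathcal L$, expansion about $\bar x$ gives $f(x)-f(u)=Q(x-\bar x)-Q(u-\bar x)$. By (11),

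$$|\psi_i(w)|\le|\phi(w)-\bar x|_G^2+|u-\bar x|_G^2,$$

so $\psi$ is polynomially bounded on the Euclidean unit ball. Also $|V|\le1$ by (11). Thus $|w^*|$ and all coefficients of $\phi$ and $\psi$ are bounded in absolute value by some $\Lambda_1\le\text{poly}$ that does not depend on $x^*$.

*Step 3: enumeration.* The maps $\phi$ and $\psi$ can be constructed from

$$\theta:=(\lambda,\Gamma_0,\bar y,\sigma,\pi,\pi'),$$

which has boundedly many real entries, together with some discrete choices. These choices are the positions of the negative entries of the matrices $D$, and a maximal nonsingular submatrix of each of the two linear systems. Both systems have boundedly many rows, so there are polynomially many choices. We try them all.

Fix a choice. Solve the linear systems by Cramer's rule and obtain $V$ by Gram–Schmidt orthogonalization, expressed through Gram determinants. Each coefficient of $\phi$ and $\psi$ then has the form $R_1(\theta)/\sqrt{R_2(\theta)}$ with rational functions $R_1,R_2$. These functions result from a bounded number of rounds of matrix products and determinants of polynomial order, in a fixed number of variables. They therefore have polynomial degree and size and are computable in polynomial time.

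Call $\theta$ *admissible* if all denominators are nonzero, all radicands are positive, $\Gamma_0$ is invertible, all coefficients of $\phi$ and $\psi$ lie in $[-\Lambda_1,\Lambda_1]$, and (10) holds. By Descartes' rule, the number of negative eigenvalues of $A_a+I$ is determined by the signs of the coefficients of its characteristic polynomial. Lemma 4 thus gives a formula of polynomial length for $\mathcal D$, and then a quantifier-free formula for admissibility.

Let $\eta>0$ be rational with $1/\eta\le\text{poly}$. To the polynomials in this formula add the numerators and denominators of $R_1$ and of $R_1^2-j^2\eta^2R_2$, for every coefficient and every integer $0\le j\le\lceil\Lambda_1/\eta\rceil$. Compute a point in each sign pattern and retain the admissible ones. The parameter from Steps 1 and 2 is admissible for its discrete choice. Hence some retained point yields $\phi',\psi',\Gamma_0',\bar y'$ such that the coefficients of $\phi',\psi'$ are within $\eta$ of those of $\phi,\psi$.

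Take $1/\eta$ and $\Lambda$ to be sufficiently large polynomials, and let $X$ be the ball of radius $1/\Lambda$ about $w^*$. On $X$ we have $|\phi'(w)-u|\le\tau$ and $|\psi'(w)|\le1/8$.

Finally, the matrix $\Gamma_0'$ and its inverse have norm at most $2^{\rm poly}$. We can therefore round $\phi'$ and $8\Gamma_0'$, with polynomially many bits, to a rational chart $(\phi'',\Gamma)$ for which the following hold:

- The singular values of $\Gamma(\Gamma_0')^{-1}$ lie in $[4,16]$.
- For $|w|\le\Lambda$, we have $|\phi''(w)-\phi'(w)|\le\tau$ and $|\Gamma_0'f(\phi''(w))-\Gamma_0'f(\phi'(w))|\le1/8$.

We do this for every retained point and output the resulting charts. For the chart just described, $|\phi''(w)-x^*|\le3\tau$ on $X$, which gives (6). For $w\in X$ and $a\in\mathcal D$, condition (10) for the retained point gives

$$f_a(\phi''(w))\le a^T\bar y'+\tfrac14|(\Gamma_0')^{-T}a|\le2\tau-\tfrac14|(\Gamma_0')^{-T}a|\le2\tau-|\Gamma^{-T}a|,$$

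which is (7). The left side of (8) is at most $\Lambda^2$ times a polynomial in $n$ and $\Lambda_1$, so (8) holds for large enough $\Lambda$. ∎

## 4 Approximation Bounds: General Norm Case

Fix a chart satisfying (6)–(8), and let $V$ be the linear part of $\phi$. We describe a procedure that makes $O(\log\Lambda)$ guesses, each among boundedly many options. With suitable guesses it reaches case (a) of Lemma 2. The set $X$ appears only in the analysis, and it shrinks as guesses are made. Let

$$t:=\frac{\tau}{64},\qquad\xi:=\frac{t}{12p(p+1)},\qquad\zeta:=\frac{\xi}{23}.$$

With each $a\in\mathcal D$ we associate the quadratic function $g:=f_a\circ\phi-3\tau$. By (7),

$$g(w)\le-\tau-|\Gamma^{-T}a|\qquad\forall w\in X. \tag{12}$$

The procedure keeps a polyhedron $P$, initially $\mathbb R^n$. It also keeps a list of *tests* $(g_j,\epsilon_j)$, initially empty, where each $g_j$ has the above form and $\epsilon_j>0$. Define

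$$U:=\{w\in P:|w|\le\Lambda,\ \|\phi(w)\|\le\rho,\ g_j(w)\le\epsilon_j\ \forall j\},\qquad H:=\operatorname{conv}U.$$

These compact sets only shrink. Hence the norm

$$\chi(a):=\max_Hf_a\circ\phi-\min_Hf_a\circ\phi+|\Gamma^{-T}a|$$

on $\mathbb R^p$ only decreases. The procedure does not compute $\chi$. It keeps an invertible $p\times p$ matrix $\Omega$ and uses $\omega(a):=|\Omega^{-1}a|_1$ as an upper estimate. We maintain three invariants.

**(I1)** $X\subset U$ and $\operatorname{vol}X\ge\upsilon$, where $\upsilon=2^{-\rm poly}$ is fixed in the proof of Theorem 1.

**(I2)** For each test, and all $w,w'$ in the set $H$ as it was just before that test was added,

$$g_j(w')\ge g_j(w)+\nabla g_j(w)^T(w'-w)-\epsilon_j.$$

**(I3)** Every column $a$ of $\Omega$ has $\chi(a)\le1$. Consequently $\chi\le\omega$.

By (6) and (8), these hold initially with $\Omega:=\Gamma^T/(\Lambda^3+1)$.

**Checking a point.** Given a rational $w$, we either certify that $w\in U$ or add to $P$ an inequality $d^T(w'-w)\le0$, with $d\ne0$, that holds for all $w'\in X$.

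First check that $w\in P$ and $|w|\le\Lambda$. Next apply Assumption 1 at $\phi(w)$. By (6) and $\rho>1+3\tau$, this either certifies $\|\phi(w)\|\le\rho$ or gives a valid inequality. Finally, examine the tests in order of creation. If the first failure is $g_j(w)>\epsilon_j$, then $w$ lies in the set to which (I2) refers for that test. By (I2) and (12), $\nabla g_j(w)^T(w'-w)<0$ for all $w'\in X$, as required.

**Searching.** Suppose we have a set $S$ and a rule that, for a certified point $w\in U$, either accepts $w$ or gives $d$ with $d^T(w'-w)<0$ for all $w'\in S$. Run the central-cut ellipsoid method [12, Section 3.2], starting from the ball of radius $\Lambda$. Submit each center first to the check and then, if it passes, to the rule. Only the inequalities from the check are added to $P$.

The search *succeeds* when a point is accepted. It *fails* if the rule gives $d=0$, or if the volume of the ellipsoid falls below $\upsilon':=2^{-n}\upsilon/(4N)$. After a failure, the updated set $H$ satisfies

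$$\operatorname{vol}(S\cap H)<\upsilon'. \tag{13}$$

A search takes polynomial time. Its centers are rounded to a precision that depends only on $n$, $\Lambda$, and $\upsilon'$, so encoding lengths do not accumulate between searches.

The procedure runs in phases, during each of which $\Omega$ is constant. Let $H_0$ denote the set $H$ at the start of the current phase. The next lemma turns a pair from Lemma 2(b) into a test.

**Lemma 6** *Suppose that $u\in H_0$ and that Lemma 2, applied to $\phi(u)$, returns $(a,W)$. Using polynomial time and one guess, we can shrink $P$ so that $g=f_a\circ\phi-3\tau$ satisfies the inequality in (I2) on $H$ with error $\beta_0+\xi\omega(a)$. The set $X$ keeps a fraction of its volume that depends only on $p$ and $\tau$.*

**Proof.** Let $\tilde W:=\{h:Vh\in W\}$, of codimension $d\le N$. The convex set $H_0$ has volume at least $\upsilon$ and lies in a ball of radius $\Lambda$. Hence $\eta e^i\in H_0-H_0$ for all $i$ and a known $\eta=2^{-\rm poly}$. Among these vectors choose a basis $h_1,\dots,h_d$ of a complement of $\tilde W$. Let $\ell_1,\dots,\ell_d$ be the dual linear functionals that vanish on $\tilde W$.

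For each $i$ and each sign, search for $w\in U$ in the halfspace $S=\{w:\pm\ell_i(w-u)\ge2\}$. If a search succeeds, replace $h_i$ by $w-u\in H_0-H_0$, recompute the functionals, and start again. A replacement at least doubles the volume of the parallelepiped spanned by the projections of the $h_i$ on $\tilde W^\perp$. This volume starts at $2^{-\rm poly}$ or more and never exceeds $(2\Lambda)^d$. So after polynomially many replacements all $2d$ searches fail.

By (13), at least half of $X$ then satisfies $|\ell_i(w-u)|\le2$ for all $i$. Divide this region into $\lceil4N/\zeta\rceil^d$ cells, on each of which every $\ell_i$ varies by at most $\zeta/N$. Guess the cell that contains the largest part of $X$, and intersect $P$ and $X$ with it.

Let $B(h,h'):=(Vh)^TA_aVh'$ and $\omega:=\omega(a)$. Since

$$B(w'-w,w'-w)=2g(w)+2g(w')-4g\Big(\frac{w+w'}2\Big),$$

(I3) gives $|B(h,h)|\le4\omega$ on $H_0-H_0$. Polarization gives $|B(h,h')|\le8\omega$ there. Also $\omega\ge\beta_0$, because $g(u)\ge\beta_0$ by (4), while $g<0$ on $X$.

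Take $w,w'$ in the new set $H$, and put $h:=w'-w$ and $e:=\sum_i\ell_i(h)h_i$. Then $e\in\zeta(H_0-H_0)$, $h-e\in\tilde W$, and $\|V(h-e)\|\le2\rho(1+\zeta)$. By (4),

$$\begin{aligned}
B(h,h)&=B(h-e,h-e)+2B(h,e)-B(e,e)\\
&\ge-\beta_0(1+\zeta)^2-16\zeta\omega-4\zeta^2\omega\\
&\ge-\beta_0-23\zeta\omega.
\end{aligned}$$

Since $23\zeta=\xi$, this is the required inequality. ∎

**One phase.** Number the tests created in the phase by $1,2,\dots$, and write $\omega_i:=\omega(a_i)$. For $j=1,2,\dots$, do the following.

1. Search for $u_j\in U$ with $g_i(u_j)\le\beta_0-\xi\omega_i$ for all $i<j$, using
$$S:=\{w\in H:g_i(w)\le-2\xi\omega_i\ \ \forall i<j\},$$
with $H$ taken at the start of the search. If the search fails, end the phase.
2. Apply Lemma 2 to $\phi(u_j)$. In case (a), output its point and stop.
3. In case (b), apply Lemma 6 to the returned pair $(a_j,W_j)$. Then add the test $g_j:=f_{a_j}\circ\phi-3\tau$, $\epsilon_j:=\beta_0+\xi\omega_j$.

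The rule needed in step 1 comes from (I2). If $w\in U$ has $g_i(w)>\beta_0-\xi\omega_i$, then $\nabla g_i(w)^T(w'-w)<0$ for all $w'\in S$.

**Lemma 7** *A phase creates at most $(1+4/\xi)^{p+1}$ tests. If it ends with a failed search, then one of these tests satisfies $\chi(a_i)\le\omega_i/(4p)$ at the end of the phase.*

**Proof.** Let $s_j:=(g_j-\beta_0)/\omega_j$, and fix a point $w_0$ of $X$ as it was at the start of the phase. We have $s_j(u_j)\ge0$ by (4). Together with (12) and (I3), this gives $-1\le s_j(w_0)\le0$. For $i<j$ we also have $s_i(u_j)\le-\xi$. By (I3),

$$\xi\le s_j(u_j)-s_i(u_j)\le|s_j(w_0)-s_i(w_0)|+\omega\Big(\frac{a_j}{\omega_j}-\frac{a_i}{\omega_i}\Big).$$

Thus the points $(s_j(w_0),\Omega^{-1}a_j/\omega_j)$ are $\xi$-separated in the $\ell_1$ ball of radius 2 in $\mathbb R^{p+1}$. Comparing volumes proves the first assertion.

Now suppose that the search fails and that $\chi(a_i)>\omega_i/(4p)$ for every test of the phase. Averaging (I2) shows that, for any convex combination of points $w_l\in H$,

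$$g_i\Big(\sum_l\theta_lw_l\Big)\le\sum_l\theta_lg_i(w_l)+\epsilon_i. \tag{14}$$

In particular, $g_i\le2\epsilon_i$ on $H$.

Let $o_i:=\max_Hg_i-\min_Hg_i$. Let $\bar y$ be the centroid of $\operatorname{conv}f(\phi(H))\subset\mathbb R^p$, taken within its affine hull. By the classical Minkowski–Radon inequality, the value of a linear function at the centroid is below its maximum by at least $1/(p+1)$ of its range. Write $\bar y$ as a convex combination $\sum_l\theta_lf(\phi(w_l))$ with $w_l\in H$, and put $\bar w:=\sum_l\theta_lw_l$. Then (14) gives

$$g_i(\bar w)\le3\epsilon_i-\frac{o_i}{p+1}\qquad\forall i.$$

For $w\in X$, let $w_t:=(1-t)w+t\bar w\in H$. Since $g_i$ is quadratic, (I2) and (12) give

$$\begin{aligned}
g_i(w_t)&\le(1-t)g_i(w)+tg_i(\bar w)+t(1-t)\epsilon_i\\
&\le-(1-t)\big(\tau+|\Gamma^{-T}a_i|\big)+4t(\beta_0+\xi\omega_i)-\frac{t\,o_i}{p+1}\\
&\le\xi\omega_i-\frac{t\,\chi(a_i)}{p+1}\\
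&\le-2\xi\omega_i.
\end{aligned}$$

The third line uses $4t\beta_0\le(1-t)\tau$ and $4t\le1$, and the last uses the definition of $\xi$. Hence $S\cap H$ contains $(1-t)X+t\bar w$, whose volume is at least $2^{-n}\upsilon$. This contradicts (13). ∎

At the end of a phase, guess an index $i$ as in Lemma 7. Multiply $a_i$ by a power of two to obtain $a'$ with $2p\le\omega(a')\le4p$. Then $\chi(a')\le1$, and some coordinate of $\Omega^{-1}a'$ has absolute value at least 2. Replace the corresponding column of $\Omega$ by $a'$. This preserves (I3) and at least doubles $|\det\Omega|$. Then begin the next phase.

**Theorem 1** *Fix $p\ge1$ and $\delta>0$. Under Assumptions 1 and 2, there is a deterministic algorithm that runs in time polynomial in $L$, counting each oracle call as one step, and either returns a rational $x$ satisfying (2) or correctly reports that (1) has no solution. Assumption 2 is needed only for subspaces whose codimension is bounded in terms of $p$.*

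**Proof.** Suppose (1) is solvable. Consider a chart satisfying (6)–(8) and the guesses specified above. By (I3), the columns of $\Gamma^{-T}\Omega$ have Euclidean length at most 1, so $|\det(\Gamma^{-T}\Omega)|\le1$. This determinant starts at $(\Lambda^3+1)^{-p}$. Hence at most $p\log_2(\Lambda^3+1)$ phases can end without an output.

By Lemma 7, there are $O(\log\Lambda)$ guesses in total, with a constant that depends only on $p$ and $\tau$. By Lemma 6, $X$ therefore keeps a fraction $\Lambda^{-O(1)}$ of its initial volume. This bound does not depend on $\upsilon$, so we can fix $\upsilon=2^{-\rm poly}$ in advance to satisfy (I1). The run thus produces an output in polynomial time.

There are $\Lambda^{O(1)}$ sequences of guesses. We run the procedure for every such sequence and every chart from Lemma 5, abandoning any run that exceeds the above bounds or meets an undefined operation. If no run produces an output, (1) has no solution.

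Every output, whatever the chart and guesses, comes from Lemma 2(a) at a point of norm at most $\rho$. It therefore satisfies $f^k(x)\le\epsilon$ and

$$\|x\|\le\rho+(1+\tau)^2T_r\sqrt{\alpha(4\rho^2+3\tau)}.$$

This implies (2) when $\tau$ is small enough in terms of $\delta$. ∎

The degree of the polynomial grows rapidly with $p$ and $1/\delta$, and we do not claim that the algorithm is practical. Its approximation factor, however, has the right order.

**Theorem 2** *Fix $p$, a rational $\alpha\ge1$, and $0<\epsilon<\min\{1,\alpha/p\}$. Consider a deterministic algorithm for (1) in dimension $pn$ that accesses the norm only through Assumptions 1 and 2, with subspaces of codimension less than $n$. Suppose that on every solvable instance it returns $x$ with $f^k(x)\le\epsilon$ for all $k$ and $\|x\|<\sqrt{p\alpha-p^2\epsilon}$. Then it makes at least $\frac12e^{n/(2\alpha)}-1$ queries on some instance.*

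**Proof.** Write $x=(x^1,\dots,x^p)$ with $x^k\in\mathbb R^n$, and let $f^k(x):=\alpha/p-|x^k|^2$. Put $\|x\|_0:=\sum_k|x^k|$. For $z$ with $|z^k|^2=\alpha/p$ for all $k$, let $\|\cdot\|_z$ be the norm whose unit ball is the convex hull of $\pm z$ and the unit ball of $\|\cdot\|_0$. Then $z$ solves (1) for this norm, and

$$|x|/\sqrt\alpha\le\|x\|_z\le\|x\|_0\le\sqrt p\,|x|.$$

Queries $(a,W)$ can be answered without knowing $z$. If some $a_k\ge1$, return a nonzero vector of $W$ supported on block $k$. Otherwise return $W'=W$.

Answer a norm query with a vector $d$ that is valid for $\|\cdot\|_0$, so that $|d^k|\le1$ for all $k$. This answer is also valid for $\|\cdot\|_z$ if $|d^Tz|\le1$. Let the blocks of $z$ be independent and uniform on their spheres. Then $\mathrm E[e^{s\,d^Tz}]\le e^{s^2\alpha/(2n)}$ for all real $s$, so

$$\operatorname{Prob}[\,|d^Tz|>1\,]\le2e^{-n/(2\alpha)}.$$

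Suppose the algorithm stops after fewer queries than stated. By the union bound, some $z$ satisfies $|d^Tz|\le1$ for all answers $d$, and also for a subgradient $d$ of $\|\cdot\|_0$ at the output $x$. For this $z$ all answers are valid, and

$$\|x\|_z=\|x\|_0\ge p\sqrt{\alpha/p-\epsilon},$$

a contradiction. ∎

## 5 Approximation Bounds: Optimization and Special Norms

Let $f^0(x)=x^TA^0x+(b^0)^Tx$ be an objective function. In the next theorem, Assumption 2 and $r$ refer to $A^0,\dots,A^p$, and $\Theta$ is a given rational upper bound on $(1+\delta)(1+2T_r\sqrt\alpha)$.

**Theorem 3** *Fix $p$ and $\delta$. Under Assumptions 1 and 2, the following can be done in polynomial time.*

*(a) If (1) is solvable and $v$ is the minimum of $f^0$ over its solutions, one can find $x$ with $f^0(x)\le v+\epsilon$, $f^k(x)\le\epsilon$ for $k=1,\dots,p$, and $\|x\|\le\Theta$.*

*(b) Suppose $\{x:\|x\|\le1-\gamma\}\subset K\subset\{x:\|x\|\le1+\gamma\}$ for a given rational $\gamma\in[0,1)$. Let*

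$$v:=\inf\{f^0(x):x\in K,\ x^TA^kx\le1,\ k=1,\dots,p\}.$$

*One can find an exactly feasible point $x$ of this problem with*

$$f^0(x)\le\frac{(1-\gamma)^2}{(1+\gamma)^2\Theta^2}\,v+\epsilon.$$

**Proof.** For (a), add the inequality $f^0(x)\le s$ and bisect on $s$, using Theorem 1 with accuracy $\epsilon/2$. A report of infeasibility proves $s<v$. An output has $f^0(x)\le s+\epsilon/2$. Stop when a level of each kind is known and the two differ by at most $\epsilon/2$.

For (b), apply (a) to the ball of radius $1+\gamma$. Then use the reflection and shrinking device of [22]. Replace $x$ by $-x$ if necessary so that $(b^0)^Tx\le0$, and let $s:=(1-\gamma)/((1+\gamma)\Theta)\le1/3$. The point $sx$ lies in $K$ and satisfies $(sx)^TA^k(sx)\le s^2(1+\epsilon)\le1$. Moreover, $f^0(sx)\le s^2f^0(x)\le s^2v+\epsilon$. ∎

For instance, (b) applies to a bounded intersection of ellipsoids $|F^ix+g^i|\le1$, with $\|x\|=\max_i|F^ix|$ and $\max_i|g^i|\le\gamma<1$.

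It remains to obtain the oracle in Assumption 2 from known algorithms. Given a splitting $x=(y,z)$, let $J(y,z):=(y,-z)$. Call a symmetric matrix $B$ *bilinear* if $JBJ=-B$, that is, if its two diagonal blocks vanish.

**Lemma 8** *Suppose Assumption 1 holds and there is a polynomial-time $\alpha_0$-approximation algorithm for $\min\{x^TBx:\|x\|\le1\}$.*

*(a) If it works for all symmetric $B$, then Assumption 2 holds with $\alpha=2\alpha_0$.*

*(b) If it works for all bilinear $B$, the $A^k$ are bilinear, and $J$ preserves the norm, then Assumption 2 holds with $\alpha=(1+2N)^2\alpha_0$ for the subspaces queried in Theorem 1.*

**Proof.** (a) Let $\Pi$ be the orthogonal projection on $W$. Apply the algorithm to $B:=\Pi A_a\Pi+\kappa(I-\Pi)$, where $\kappa$ is a positive integer with $\kappa\ge9\nu^2|A_a|$. Suppose its output has $x^TBx\le-2$. Then $|(I-\Pi)x|\le1/3$, so $w:=\Pi x$ has $\|w\|^2\le2$ and satisfies (i). Otherwise the minimum exceeds $-2\alpha_0$, and (ii) holds with $W'=W$.

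(b) Let $W':=W\cap JW$, of codimension $d\le2\operatorname{codim}W\le N$. Use the exchange argument of Lemma 6, with approximate linear optimization over the unit ball, exchanging whenever the determinant can be multiplied by $3/2$. This gives vectors $h_1,\dots,h_d$ of norm at most 1 that span a complement of $W'$ and whose dual functionals $\ell_i$ have norm at most 2. Thus $\Pi_0:=I-\sum_ih_i\ell_i$ is a projection on $W'$ of norm at most $1+2N$.

The same is true of $\Pi:=(\Pi_0+J\Pi_0J)/2$, which also commutes with $J$. Hence $B:=\Pi^TA_a\Pi$ is bilinear. If the output of the algorithm has $x^TBx\le-(1+2N)^2$, then $w:=\Pi x$ satisfies (i). Otherwise $W'$ satisfies (ii). ∎

Randomized algorithms can be used in Lemma 8, after repetition to make the error probability of each call exponentially small.

**Theorem 4** *Fix $p$. In each case below, assume that the displayed function is a norm and that (1) is solvable. Then a randomized polynomial-time algorithm finds, with probability at least $1-2^{-L}$, a point $x$ with $f^k(x)\le\epsilon$ for all $k$ and $\|x\|\le\Theta$. The terms $b^k$ and $c^k$ are arbitrary.*

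*(a) $\|x\|=\max_i(x^TD^ix)^{1/2}$ for any number of diagonal matrices $D^i\succeq0$, and the $A^k$ are bilinear for a common splitting of the coordinates. Here $\Theta$ depends only on $p$.*

*(b) $x=(Y,Z)$ is a pair of square matrices, $\|x\|=\max\{|Y|,|Z|\}$, and the $A^k$ are bilinear in $Y$ and $Z$. Here $\Theta$ depends only on $p$.*

*(c) $\|x\|$ is the Schatten $q$-norm of $M(x)=\sum_jx_jM_j$, where the $M_j$ are symmetric and $q$ is a fixed even integer. This includes $\ell_q$ norms. The $A^k$ are arbitrary, and $\Theta=2q+1$.*

*(d) $\|x\|=|M(x)|$ with symmetric $M_j$ of order $m$, or $\|x\|=\max_{i\le m}|F^ix|$. The $A^k$ are arbitrary, and $\Theta=O(\sqrt{p\ln(m+1)})$.*

**Proof.** Assumption 1 holds in all four cases.

(a) Let $v_{\rm SDP}$ and $\rho_{\rm SDP}$ be the minimum and maximum of the SDP relaxation for the form $B$ under the diagonal constraints. The rounding of Nesterov and Ye [20, 26] gives a feasible point with expected value at most $\frac2\pi v_{\rm SDP}+(1-\frac2\pi)\rho_{\rm SDP}$. For bilinear $B$ we have $\rho_{\rm SDP}=-v_{\rm SDP}$. Since $4/\pi-1>1/4$, repeated sampling gives $\alpha_0=4$. Apply Lemma 8(b) and Theorem 1.

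(b) Naor, Regev, and Vidick [16] approximate the maximum of a bilinear form over pairs of orthogonal matrices within an absolute constant. The orthogonal matrices are the extreme points of the spectral-norm ball, so Lemma 8(b) applies again.

(c) We use the standard rounding of [17, 21]. Write $\|\cdot\|_{(q)}$ for the Schatten norm. For symmetric matrices $N_j$ and independent random signs, the noncommutative Khintchine inequality [9] gives

$$\mathrm E\Big\|\sum_j\pm N_j\Big\|_{(q)}^2\le(q-1)\Big\|\sum_jN_j^2\Big\|_{(q/2)}.$$

In particular, $T_r^2\le q-1$. To answer a query $(a,W)$, minimize $\operatorname{tr}(A_aZ)$ over $Z\succeq0$ with range in $W$ and $\|\sum_{i,j}Z_{ij}M_iM_j\|_{(q/2)}\le1$. This is a convex relaxation of minimizing $w^TA_aw$ over the unit ball of $W$.

Write a near-optimal solution as $Z=\sum_jw_jw_j^T$ with $w_i^TA_aw_j=0$ for $i\ne j$. Then $w:=\sum_j\pm w_j$ has $w^TA_aw=\operatorname{tr}(A_aZ)$ and $\mathrm E\|w\|^2\le q-1$. By Markov's inequality, $\|w\|^2\le q-\frac12$ with probability at least $1/(2q)$. This gives Assumption 2 with $\alpha=q$, with room for numerical error. Since $1+2\sqrt{q(q-1)}\le2q$, Theorem 1 with $\delta=1/(2q)$ proves the claim.

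(d) For an even $q$ of order $\ln(m+1)$, the spectral norm is within an absolute constant of the Schatten $q$-norm. Use the oracle from (c), which is polynomial in $q$, with $\delta=1$ and $T_r\le\sqrt p$. For ellipsoids, [17] gives $\alpha_0=O(\ln(m+1))$ for every symmetric $B$, and Lemma 8(a) applies. ∎

The same oracles can be used in Theorem 3. For example, a bilinear objective under any number of convex diagonal constraints with bounded intersection, together with $p$ bilinear constraints $x^TA^kx\le1$, admits exactly feasible solutions whose ratio depends only on $p$, up to the additive error $\epsilon$. Theorem 2 does not rule out a factor independent of $p$ for these particular norms, and we leave that question open.
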